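\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\Lmap}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}[1]{\langle #1\rangle}

\begin{document}

\title[Social evaluation and vector Lorenz orders]{Comonotonic additive social evaluations compatible with the multivariate Lorenz and weak Lorenz orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all real valued comonotonic additive social evaluation functionals, defined on all nonnegative allocations with unit means, that are compatible with the multivariate Lorenz order of Fan, Henry, Pass and Rivero. Neither continuity nor an integral form is assumed. Up to a constant, each is a mixture of values of a vector Bonferroni map plus a Rawlsian term, which vanishes exactly when the functional is continuous. With two or more attributes, even the continuous ones form a strictly larger class than the rank dependent class of these authors. We then consider their weak Lorenz order, which compares Inverse Lorenz Functions. With two or more attributes, it differs from the Lorenz order, which answers a question they left open. Moreover, the only continuous comonotonic additive functionals compatible with it are, up to a constant, the nonnegative combinations of the integrals of the components of the Lorenz map. Adding symmetry in the attributes characterizes the multivariate Gini index.
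\vskip15pt
\noindent\textit{Keywords}: Multidimensional inequality, Lorenz order, Bonferroni curve, Gini index, vector quantiles, comonotonic additivity
\vskip8pt
\noindent\textit{JEL codes}: D63
\end{abstract}

\maketitle

\section*{Introduction}

A dominance criterion for inequality is best understood through the social planners who always agree with it. For a single resource and planners with rank dependent preferences, this is classical: they agree with the Lorenz order when their weights decrease with rank. See \citet{W81}, \citet{Y87} and \citet{A01}. It makes no difference whether one compares Lorenz curves or their inverses.

Several extensions of the Lorenz curve to~$d\geq2$ resources are available. They include the zonoid of \citet{KM96}, the copula based inverse curve of \citet{GKS22} and the center-outward curves of \citet{HM22}. Our subject is the proposal of \citet{FHPR}, hereafter FHPR.\footnote{We refer to the revised version of FHPR, whose application covers 1989--2022.} They integrate the vector quantile~$Q_X$ of \citet{CGHH17} over rectangles of ranks to obtain a Lorenz map~$\Lmap_X$, and derive two orders from it. The Lorenz order compares Lorenz maps pointwise. The weak Lorenz order compares Inverse Lorenz Functions, and it is the order displayed by their~$\alpha$-Lorenz curves.

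Proposition~3 of FHPR states that the social evaluation functionals compatible with the Lorenz order are the weighted integrals of~$Q_X$ whose weights are mixtures of indicators of lower rectangles. The argument given there shows that these functionals are compatible, and that unanimity among them implies Lorenz dominance. It does not show that there are no others. For the weak Lorenz order, no characterization is given, and appendix~D of FHPR leaves open whether the two orders coincide.\footnote{The version of December 2022 asserted that they differ. The revised version reports that neither a proof of equivalence nor a counterexample was found.} We know of no later work that settles either point. See \citet{GH26} for a recent survey of the area.

We characterize the compatible functionals for both orders, within the class of real valued comonotonic additive functionals on all nonnegative allocations with unit means. For the Lorenz order, we need no other assumption. The building blocks are the average endowments of the individuals below a given rank, extended to ranks on the lower faces of the unit cube. Up to a constant, every compatible functional is a mixture of these averages plus a Rawlsian term, and it is continuous if and only if the latter is absent (proposition~\ref{prop:main}). The functionals of FHPR with finite mixing measures are, up to a constant, those for which leaving a fraction~$p$ of the population with nothing costs~$O(p)$ (proposition~\ref{prop:weights}). When~$d\geq2$, some continuous compatible functionals cannot be written with nonnegative rank weights at all, so the necessity part of their proposition does not hold as stated.

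For the weak Lorenz order and~$d\geq2$, the answer is very different. A population of four individuals already separates the two orders. Further, the infinite dimensional family of continuous comonotonic additive functionals compatible with the Lorenz order shrinks to a family with one parameter per attribute, up to a constant (proposition~\ref{prop:weak}). If the attributes are treated symmetrically, only the multivariate Gini index of FHPR remains. This has no counterpart for~$d=1$, where the two orders agree.

The averages we use extend the curve of \citet{B30}, whose role in rank dependent inequality measurement is developed in \citet{A07}. For~$d=1$, proposition~\ref{prop:main} is a form of the familiar representation by mixtures of tail means and the worst outcome, as in \citet{K01}. Vector comonotonicity is due to \citet{EGH12} and \citet{GH12}. They obtain weighted integrals of vector quantiles for continuous functionals of square integrable risks of arbitrary sign. Our proof of proposition~\ref{prop:main} combines two classical devices. One is the series argument which shows that positive functionals on Banach lattices are bounded \citep[chapter~9]{AB06}. The other is separation followed by integral representation, used for dual utility by \citet{DR13}. \citet{A01} characterizes the univariate Gini index with two independence axioms. Our characterization uses one, together with weak Lorenz dominance, and rests on a perturbation argument that requires at least two attributes.

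\subsubsection*{Plan of the paper}
Section~\ref{sec:maps} recalls the two orders and introduces the Bonferroni map. Section~\ref{sec:lorenz} treats the Lorenz order, and section~\ref{sec:weak} the weak Lorenz order. Auxiliary results are in appendix~\ref{app:aux}, and the main proofs are in appendix~\ref{app:proofs}.

\section{Vector Lorenz and Bonferroni maps}\label{sec:maps}

\subsection{Definitions}
Let~$I=[0,1]^d$ and~$\Omega=(0,1)^d$, and let~$U$ be uniform on~$I$. Write~$\one=(1,\ldots,1)$, $s(u)=u_1+\cdots+u_d$ and~$\pi(u)=u_1\cdots u_d$. Inequalities between vectors and the maximum~$\vee$ are component-wise.

An \emph{allocation} is a random vector~$X$ in~$\R^d_+$ with mean~$\one$, identified with its distribution. Both orders below depend only on the distribution after division of each attribute by its mean, so this normalization loses nothing. By \citet{M95}, there is a convex function~$\psi_X$ on~$\Omega$, unique up to a constant, such that~$\nabla\psi_X(U)$ is distributed as~$X$. It is the \emph{potential} of~$X$, and~$Q_X=\nabla\psi_X$ is the \emph{vector quantile}. We fix the constant by~$\inf\psi_X=0$. Allocations then correspond one to one to the elements of the convex set
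\[
\K=\Big\{\psi:\Omega\to\R\ \text{ convex}:\ \inf\psi=0,\ \nabla\psi\geq0\text{ a.e.},\ \int_I\nabla\psi=\one\Big\}.
\]
The identical allocation~$X=\one$ has potential~$s$.

\begin{definition}[FHPR]
The \emph{Lorenz map} and the \emph{Inverse Lorenz Function} of~$X$ are
\[
\Lmap_X(r)=\int_{[0,r]}Q_X(u)\,du,\qquad l_X(z)=\Prob(\Lmap_X(U)\leq z),\qquad r,z\in I.
\]
The \emph{Lorenz order}~$X\succcurlyeq_\Lmap X'$ means~$\Lmap_X\geq\Lmap_{X'}$ on~$I$. The \emph{weak Lorenz order}~$X\succcurlyeq_lX'$ means~$l_X\leq l_{X'}$ on~$I$.
\end{definition}

In both cases~$X'$ is the more unequal allocation, and the first relation clearly implies the second. We write~$\Lmap_{X,j}$ for the components of~$\Lmap_X$. Dividing the share of a group by its size gives its average endowment.

\begin{definition}[Bonferroni map]
The \emph{Bonferroni map} of~$X$ has components~$B_{X,j}(r)=\Lmap_{X,j}(r)/\pi(r)$, for~$r\in(0,1]^d$ and~$j=1,\ldots,d$.
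\end{definition}

The Lorenz map vanishes on the lower faces of~$I$. The Bonferroni map, in contrast, has an informative extension to the sets
\[
D_j=\{r\in I:\ r_j>0\}.
\]

\begin{lemma}\label{lem:B}
$(i)$ Each~$B_{X,j}$ has a unique continuous extension to~$D_j$, with values in~$[0,d+1]$. $(ii)$ Allocations~$X_n$ converge in distribution to an allocation~$X$ if and only if~$Q_{X_n}\to Q_X$ in~$L^1$. In that case, $B_{X_n,j}\to B_{X,j}$ pointwise on~$D_j$.
\end{lemma}

\begin{example}[Two-class allocations]\label{ex:two}
Let~$p\in(0,1)$. In allocation~$X^p$, a fraction~$p$ of the population has nothing and the others have~$\one/(1-p)$. If~$x_p$ is the~$p$-quantile of~$s(U)$, the potential is~$(s-x_p)^+/(1-p)$. Hence, for all~$j$,
\[
B_{X^p,j}(r)=\Prob(r^\top U>x_p)/(1-p).
\]
This lies in~$[0,1]$, and it is zero when~$s(r)\leq x_p$.

In allocation~$X^{j,p}$, only resource~$j$ is divided in this way, and all other resources are equal to~$1$. Component~$j$ of the Bonferroni map is~$(1-p/r_j)^+/(1-p)$, and the other components are equal to~$1$.
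\end{example}

\subsection{Social evaluation functionals}\label{sec:sef}
A \emph{social evaluation functional} is a real valued function~$S$ on the set of all allocations. We also regard it as a function on~$\K$. It is \emph{compatible} with an order~$\succcurlyeq$ if~$X\succcurlyeq X'$ implies~$S(X)\geq S(X')$. It is \emph{continuous} if it is continuous for convergence in distribution.

Any nondecreasing function of the shares~$\Lmap_{X,j}(r)$ is compatible with the Lorenz order. A linear representation therefore requires an axiom besides compatibility. Allocations are \emph{comonotonic} if they are the images of one uniform vector by their vector quantiles. Mixing comonotonic allocations amounts to mixing their potentials.

\medskip
\noindent\textbf{Property CA} (Comonotonic Additivity). For all comonotonic~$X,X'$ and all~$\lambda\in(0,1)$, $S(\lambda X+(1-\lambda)X')=\lambda S(X)+(1-\lambda)S(X')$. Equivalently, $S$ is affine on~$\K$.

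\medskip
\noindent\textbf{Property CI} (Comonotonic Independence). For all comonotonic~$X,X',X''$ and all~$\lambda\in(0,1)$, $S(X)\geq S(X')$ implies~$S(\lambda X+(1-\lambda)X'')\geq S(\lambda X'+(1-\lambda)X'')$.

\medskip
For continuous functionals, CI is the ordinal form of CA. Indeed, by \citet{HM53}, a complete preorder on a convex set has an affine representation if its upper and lower contour sets are closed along segments and indifference is preserved by equal mixtures with any third element. A continuous~$S$ satisfying CI is thus a strictly increasing transform of a functional~$S_0$ satisfying CA. The range of~$S_0$ is an interval. Each set~$\{S_0>c\}$ or~$\{S_0<c\}$ is therefore empty, equal to~$\K$, or a strict contour set of~$S$, so~$S_0$ is continuous. Our representations of continuous functionals under CA consequently hold under CI, up to a strictly increasing transformation.

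\section{Social evaluation and Lorenz dominance}\label{sec:lorenz}

\subsection{Compatible functionals}
Let~$C_b(D_j)$ be the space of bounded continuous functions on~$D_j$. We call a positive linear functional~$R_j$ on~$C_b(D_j)$ \emph{Rawlsian} if~$R_j(F)=0$ whenever~$F$ vanishes on~$\{r_j<\epsilon\}$ for some~$\epsilon>0$. For every~$\epsilon>0$, the number~$R_j(B_{X,j})$ is then determined by the endowments in resource~$j$ of the individuals with~$u_j<\epsilon$. When~$d=1$, it is a multiple of the essential infimum of~$X$.

\begin{proposition}\label{prop:main}
Let~$d\geq1$. A social evaluation functional~$S$ satisfies CA and is compatible with the Lorenz order if and only if
\begin{equation}\label{eq:main}
S(X)=c+\sum_{j=1}^d\int_{D_j}B_{X,j}\,d\mu_j+\sum_{j=1}^dR_j(B_{X,j})
\end{equation}
for a constant~$c$, finite nonnegative measures~$\mu_j$ on~$D_j$ and Rawlsian functionals~$R_j$. In any such representation, the following are equivalent:
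\begin{enumerate}
\item[$(a)$] $S$ is continuous;
\item[$(b)$] $S(X^{j,p})\to S(\one)$ as~$p\to0$, for each~$j$;
\item[$(c)$] $R_1,\ldots,R_d$ are all zero.
\end{enumerate}
\end{proposition}

In particular, such a functional is automatically bounded, and its continuity can be checked on~$d$ families of two-class allocations.

\subsection{Rank-dependent functionals}
For a weight function~$\phi:I\to\R^d$, let
\[
S_\phi(X)=\int_I\phi(u)^\top Q_X(u)\,du.
\]
The class in proposition~3 of FHPR corresponds to the weights~$\phi_m(u)=(m_j([u,\one]))_{j\leq d}$, where~$m_1,\ldots,m_d$ are nonnegative measures on~$I$. By Fubini's theorem, $S_{\phi_m}(X)=\sum_j\int\Lmap_{X,j}\,dm_j$. The next result identifies the members of this class with finite measures among the functionals~(\ref{eq:main}). It also describes all compatible bounded weights.

\begin{proposition}\label{prop:weights}
$(i)$ Let~$S$ satisfy CA and be compatible with the Lorenz order. Then~$S=c+S_{\phi_m}$ for a constant~$c$ and finite nonnegative measures~$m_j$ if and only if~$S(\one)-S(X^p)=O(p)$ as~$p\to0$.

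$(ii)$ Let~$\phi$ be bounded and measurable. Then~$S_\phi$ is compatible with the Lorenz order if and only if
\[
\phi=\phi_m+b+\zeta,
\]
where the~$m_j$ are finite nonnegative measures, $b\in\R^d$, and~$\zeta$ is a bounded vector field with~$\int_I\zeta^\top\nabla h=0$ for all~$h\in C^\infty(I)$.
\end{proposition}

The field~$\zeta$ has zero divergence and no flux through the boundary. It does not affect the evaluation, because vector quantiles are gradients.

When~$d=1$, every continuous functional~(\ref{eq:main}) equals~$c+S_{\phi_m}$, with the possibly infinite measure~$dm=d\mu/r$. When~$d\geq2$, the measures~$\mu_j$ can charge the lower faces, and new functionals appear.

\begin{example}[A compatible functional without nonnegative weights]\label{ex:face}
Let~$d\geq2$ and~$S(X)=B_{X,1}(1,0,\ldots,0)$. With income and wealth as attributes, this is the average income of those with the lowest wealth rank. By proposition~\ref{prop:main}, $S$ is continuous, satisfies CA and is compatible with the Lorenz order. We show in appendix~\ref{app:proofs} that it is not equal to~$c+S_\phi$ for any constant~$c$ and any measurable~$\phi\geq0$. It is therefore outside the class of FHPR, even if constants and infinite measures are allowed.
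\end{example}

\section{Social evaluation and weak Lorenz dominance}\label{sec:weak}

\subsection{Comparison of the two orders}
We begin with an elementary answer to the question of FHPR.

\begin{example}[Four individuals]\label{ex:four}
Let~$d\geq2$. Four individuals hold amounts~$(4,4,12,12)/8$ of the first resource in allocation~$X$, and~$(4,5,5,18)/8$ in allocation~$X'$. Everyone holds one unit of each other resource. Let~$L$ and~$\hat L$ be the scalar Lorenz curves of~$X_1$ and~$X'_1$. Then~$\Lmap_X(r)=r_2\cdots r_d\,(L(r_1),r_1,\ldots,r_1)$, and likewise for~$X'$. At the quartiles, $L$ takes the values~$(4,8,20)/32$ and~$\hat L$ the values~$(4,9,14)/32$. The allocations are thus not comparable in the Lorenz order.

Nevertheless~$X\succcurlyeq_lX'$. The function~$1/L-1/\hat L$ is zero on~$(0,1/4]$, then positive, then negative, and
\[
\int_{1/4}^1\frac{du}{L}=\frac{10}3\log2<2.32<\frac85\log\frac72+\frac49\log\frac{16}7=\int_{1/4}^1\frac{du}{\hat L}.
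\]
Hence~$\int_x^1(1/L-1/\hat L)\leq0$ for all~$x\in[0,1]$. Take~$d=2$ and~$z\in\R^2_+$, and put~$A(u)=\min\{1,z_2/u\}$. Conditioning on~$U_1$ gives~$l_X(z)=\int_0^1\min\{A,z_1/L\}\,du$, and likewise for~$X'$. The product~$\hat LA$ is nondecreasing, so~$\{z_1/\hat L<A\}$ is a possibly empty interval~$(x,1]$. Therefore
\[
l_X(z)-l_{X'}(z)\leq z_1\int_x^1\big(1/L-1/\hat L\big)\,du\leq0.
\]
The case~$d>2$ reduces to this one by conditioning on~$U_3,\ldots,U_d$.
\end{example}

The weak Lorenz order is lower orthant dominance between~$\Lmap_X(U)$ and~$\Lmap_{X'}(U)$. Section~2.1 of FHPR identifies the Lorenz order with the stronger relation of stochastic dominance between these vectors, and suggests tests on that basis. That relation is also strictly weaker than the Lorenz order.

\begin{proposition}\label{prop:sd}
For each~$d\geq2$, there are allocations~$X$ and~$X'$ such that~$\Lmap_X(U)$ first order stochastically dominates~$\Lmap_{X'}(U)$, but~$X\succcurlyeq_\Lmap X'$ fails.
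\end{proposition}

\subsection{Characterization of the multivariate Gini index}
A functional compatible with the weak Lorenz order is compatible with the Lorenz order. Very few of the continuous functionals in proposition~\ref{prop:main} meet the stronger requirement.

\begin{proposition}\label{prop:weak}
Let~$d\geq2$, and let~$S$ be a continuous social evaluation functional satisfying CA. Then~$S$ is compatible with the weak Lorenz order if and only if
\begin{equation}\label{eq:weak}
S(X)=c+\sum_{j=1}^da_j\int_I\Lmap_{X,j}(r)\,dr
\end{equation}
for some~$c\in\R$ and~$a_1,\ldots,a_d\geq0$.
\end{proposition}

The planner may choose the importance~$a_j$ of each attribute, but must evaluate every attribute with the rank weights~$\prod_i(1-u_i)$. These are the weights of the multivariate Gini index of FHPR,
\[
G(X)=1-\frac{2^d}d\sum_{j=1}^d\int_I\Lmap_{X,j}(r)\,dr.
\]

\begin{corollary}\label{cor:gini}
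Let~$d\geq2$, and let~$S$ be continuous and not constant. Then~$S$ satisfies CI, is invariant under permutations of the attributes and is compatible with the weak Lorenz order if and only if it is a strictly decreasing function of~$G$.
\end{corollary}

As an application, consider the multivariate S-Gini family of FHPR, with parameters~$\delta_j>1$. It is based on the functional~$\sum_j(\delta_j-1)\int_I(1-r_j)^{\delta_j-2}\Lmap_{X,j}(r)\,dr$. At~$X^{j,p}$, this equals a constant plus a positive multiple of~$(1-p)^{\delta_j-1}$, whereas~(\ref{eq:weak}) is affine in~$p$. So unless all~$\delta_j$ equal~$2$, the S-Gini index strictly reverses some weak Lorenz comparison.

The proof of proposition~\ref{prop:weak} proceeds as follows. We start from an allocation whose Lorenz map has all its components equal to one function~$\Lambda$. Consider a small transfer that raises each component only on average over each level set of~$\Lambda$. Adding a rapidly oscillating transfer weakens the dependence between the components of~$\Lmap_X(U)$, and this lowers the Inverse Lorenz Function. Up to a correction of arbitrarily small value, the combined transfer is a weak Lorenz improvement, whichever sign the oscillation is given. By CA, the planner must then accept the original transfer. The evaluation can therefore depend only on averages over the level sets of~$\Lambda$. Varying~$\Lambda$ leaves only~(\ref{eq:weak}).

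\section*{Concluding remarks}

With several attributes, the Lorenz map and the Inverse Lorenz Function support different normative conclusions. Among planners with continuous comonotonic additive evaluations, dominance of Lorenz maps secures the agreement of all mixtures of Bonferroni averages. Dominance of Inverse Lorenz Functions secures, in general, only that of planners with Gini rank weights. Crossing~$\alpha$-Lorenz curves refute Lorenz dominance, but nested ones do not establish it.

We have not classified the discontinuous functionals compatible with the weak Lorenz order, nor the functionals compatible with the intermediate order of proposition~\ref{prop:sd}. We also make no claim of uniqueness for the measures in~(\ref{eq:main}).

\appendix

\section{Additional details and results}\label{app:aux}

\subsection{Potentials and Bonferroni maps}
Each~$\psi\in\K$ is nondecreasing and tends to~$0$ at the origin. Convexity then gives~$\psi(u)\leq u^\top\nabla\psi(u)$ a.e. Hence
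\begin{equation}\label{eq:bound}
\E\,\psi(U)\leq d,\qquad 0\leq\psi(u)\leq d/\pi(\one-u),
\end{equation}
where the second bound follows from the first by monotonicity. A countable convex combination of elements of~$\K$ thus converges uniformly on each set~$(0,1-\epsilon]^d$, and its gradients converge in~$L^1$. So~$\K$ is closed under countable convex combinations.

\begin{proof}[Proof of lemma~\ref{lem:B}]
$(i)$ Take~$j=1$ and write~$r=(x,y)$, with~$y=(y_2,\ldots,y_d)\in(0,1]^{d-1}$. Let~$F(x,y)=\E\,\psi_X(x,y_2U_2,\ldots,y_dU_d)$, defined at~$x=0$ and~$x=1$ by monotone limits. Then~$xB_{X,1}(x,y)=F(x,y)-F(0,y)$. The function~$F$ is nondecreasing and convex in each argument, and by~(\ref{eq:bound}),
\[
0\leq F\leq F(1,\one)=1+F(0,\one)\leq1+d.
\]
Convexity in~$x$ gives~$0\leq B_{X,1}(x,y)\leq B_{X,1}(1,y)\leq d+1$. Convexity and monotonicity in~$y_i$ make~$F$ Lipschitz in~$y_i\in(0,1/2]$, with constant~$2(d+1)$. So, for~$\epsilon\leq1/2$,
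\begin{equation}\label{eq:equi}
|B_{X,1}(x,y)-B_{X,1}(x,y\vee\epsilon\one)|\leq2d^2\epsilon/x.
\end{equation}
The functions~$B_{X,1}(x,y\vee\epsilon\one)$ are continuous on~$D_1$. By~(\ref{eq:equi}), they converge locally uniformly as~$\epsilon\to0$. Their limit is the required extension, and it still satisfies~(\ref{eq:equi}).

$(ii)$ Convergence of quantiles in~$L^1$ implies convergence in distribution. Conversely, let~$X_n\to X$ in distribution. By~(\ref{eq:bound}), every subsequence of~$(\psi_{X_n})$ has a further subsequence that converges locally uniformly to a convex~$\psi$, with gradients converging a.e. \citep[theorems~10.9 and~24.5]{R70}. Then~$\nabla\psi(U)$ is distributed as~$X$, so~$\nabla\psi=Q_X$. All gradients are nonnegative with integral~$\one$, and Scheff\'e's lemma gives convergence in~$L^1$. The Bonferroni maps therefore converge on~$(0,1]^d$. They converge on~$D_j$ because~(\ref{eq:equi}) is uniform in~$X$.
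\end{proof}

\subsection{The linear part of a functional}\label{app:linear}
Let~$\mathcal E=\{\lambda(\psi-\psi'):\lambda\geq0,\ \psi,\psi'\in\K\}$, a vector space. For~$h$ in the span of~$\K$, write~$\Lmap_jh(r)=\int_{[0,r]}\partial_jh$, and let~$B_jh\in C_b(D_j)$ be the extension of~$\Lmap_jh/\pi$. If~$S$ satisfies CA, then
\[
\ell\big(\lambda(\psi-\psi')\big)=\lambda\big(S(\psi)-S(\psi')\big)
\]
defines a linear functional~$\ell$ on~$\mathcal E$. Compatibility with the Lorenz order says that~$\ell(h)\geq0$ whenever~$B_jh\geq0$ on~$(0,1]^d$ for all~$j$.

Let~$\Hs$ be the space of~$h\in C^\infty(I)$ with~$h(0)=0$ and~$\int_I\nabla h=0$. We have~$\Hs\subset\mathcal E$, since~$\frac12\sum_i(u_i+u_i^2)+\eta h$ lies in~$\K$ for small~$\eta$. For~$h\in\Hs$, the function~$B_jh(r)=\E\,\partial_jh(r_1U_1,\ldots,r_dU_d)$ is smooth on~$I$ and vanishes at~$\one$.

We use the Hahn--Banach theorem twice, in the following standard form.

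\begin{lemma}\label{lem:HB}
Let~$\ell$ be a linear functional on a vector space, and let~$\Phi$ be a linear map from that space to~$C_b(D)$, for a topological space~$D$. Suppose that, for some finite~$M$, $\Phi h\leq1$ implies~$\ell(h)\leq M$. Then~$\ell=P\circ\Phi$ for a positive linear functional~$P$ on~$C_b(D)$.
\end{lemma}

\begin{proof}
We have~$M\geq0$, and scaling gives~$\ell(h)\leq M\sup(\Phi h)^+$. So~$\ell$ vanishes on the kernel of~$\Phi$ and defines a functional on its range. This has a linear extension~$P$ dominated by the sublinear functional~$F\mapsto M\sup F^+$. If~$F\leq0$, then~$P(F)\leq0$.
\end{proof}

\subsection{Perturbations of the Inverse Lorenz Function}\label{app:pert}
In this section~$d\geq2$, and we write~$\cut{\tau}=\min\{1,\tau\}$. For~$\theta>0$, let
\[
f_\theta(x)=\frac{e^{\theta x}-1}{e^\theta-1}.
\]
Let~$\psi_\theta\in\K$ be the potential whose partial derivatives all equal~$\prod_if'_\theta(u_i)$, a positive multiple of~$e^{\theta s(u)}$. Now fix~$\theta$. All components of the Lorenz map of~$\psi_\theta$ equal
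\[
\Lambda(r)=\prod_{i=1}^df_\theta(r_i)=:e^{-T(r)}.
\]

We use the coordinates~$t_i=-\log f_\theta(r_i)\in[0,\infty)$. Then~$T=\sum_it_i$ and~$r_i=\sigma(t_i)$, where
\[
\sigma(t)=\theta^{-1}\log\big(1+(e^\theta-1)e^{-t}\big).
\]
The function~$\sigma$ is decreasing and Lipschitz, with~$\sigma''>0$. In these coordinates, $U$ has density~$\gamma(t)=\prod_i|\sigma'(t_i)|$. Direct computation shows that~$\log\gamma$ is Lipschitz, and that~$e^{T}\gamma$ is bounded above and away from zero.

Write~$t=\rho\omega$, with~$\omega$ in the simplex~$\Sigma=\{\omega\geq0:\sum_i\omega_i=1\}$, and normalize the uniform measure~$d\omega$ so that~$dt=\rho^{d-1}d\rho\,d\omega$. The density of~$T(U)$ and the conditional expectation given~$T(U)=\tau$ are
\[
\kappa(\tau)=\tau^{d-1}\int_\Sigma\gamma(\tau\omega)\,d\omega,\qquad
\E_\tau F=\frac{\int_\Sigma F(\sigma(\tau\omega_1),\ldots,\sigma(\tau\omega_d))\,\gamma(\tau\omega)\,d\omega}{\int_\Sigma\gamma(\tau\omega)\,d\omega}.
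\]
For~$F\in C(I)$, dominated convergence shows that~$\tau\mapsto\E_\tau F$ is continuous on~$[0,\infty]$, with~$\E_0F=F(\one)$ and~$\E_\infty F=F(0)$.

For~$h\in\Hs$, put~$Y_jh=\Lmap_jh/\Lambda$, so that
\[
\Lmap_j(\psi_\theta+\eta h)=\Lambda\,(1+\eta Y_jh).
\]
The ratio~$\Lambda/\pi$ is smooth on~$I$ with values in~$(0,1]$. So~$Y_jh$ is smooth on~$I$ and vanishes at~$\one$. As a function of~$t$, it is therefore Lipschitz, and~$|Y_jh|\leq C\cut T$ for some~$C$.

The gradient of~$\psi_\theta$ is positive on~$I$, and its Hessian is a positive multiple of~$\one\one^\top$. Hence~$\psi_\theta+\eta h\in\K$ for all small~$\eta>0$ in each of the following cases:
\begin{equation}\label{eq:adm}
h\text{ is a function of }s,\quad\text{or}\quad\nabla^2h\text{ is positive definite on }\one^\perp\text{ throughout }I.
\end{equation}
In the second case, the Hessian form at~$x\one+y$, $y\perp\one$, is at least~$c_1x^2+\eta(c_2|y|^2-C|x||y|-Cx^2)$ with~$c_1,c_2>0$, which is nonnegative for small~$\eta$.

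The first lemma expands the Inverse Lorenz Function uniformly over all share vectors.

\begin{lemma}\label{lem:exp}
Let~$h\in\Hs$. As~$\eta\downarrow0$, uniformly in~$\tau>0$ and in~$b\in\R^d$ with~$\min_jb_j=0$,
\begin{multline*}
\Prob\big(\Lmap_j(\psi_\theta+\eta h)(U)\leq e^{-\tau+\eta b_j}\text{ for all }j\big)\\
=\Prob(T(U)\geq\tau)-\eta\,\kappa(\tau)\Big\{\E_\tau\max_j(Y_jh-b_j)+O\big(\eta\cut\tau\big)\Big\}.
\end{multline*}
\end{lemma}

\begin{proof}
In the coordinates~$t$, the event is~$T-\eta\Theta_\eta\geq\tau$, where
\[
\Theta_\eta=\max_j\big\{\eta^{-1}\log(1+\eta Y_jh)-b_j\big\}.
\]
Let~$\Theta_0=\max_j(Y_jh-b_j)$. For small~$\eta\geq0$, and with~$C$ independent of~$\eta$ and~$b$, the function~$\Theta_\eta$ is~$C$-Lipschitz in~$t$ and~$|\Theta_\eta-\Theta_0|\leq C\eta\cut T$. Since~$\min_jb_j=0$, we also have~$|\Theta_\eta|\leq C\cut T$.

Let~$C\eta\leq1/2$. For each~$\omega\in\Sigma$, the function~$\rho\mapsto\rho-\eta\Theta_\eta(\rho\omega)$ vanishes at~$0$ and increases with slope at least~$1/2$. It equals~$\tau$ at a single point~$\rho^*(\omega)$, and~$|\rho^*-\tau|\leq2C\eta\cut\tau$. It follows that
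\[
\rho^*-\tau=\eta\,\Theta_\eta(\rho^*\omega)=\eta\,\Theta_0(\tau\omega)+O(\eta^2\cut\tau).
\]
For~$\rho$ between~$\tau$ and~$\rho^*$, both~$\rho/\tau-1$ and~$\rho-\tau$ are~$O(\eta)$. So~$\rho^{d-1}\gamma(\rho\omega)=\tau^{d-1}\gamma(\tau\omega)(1+O(\eta))$. The probability in the statement equals
\[
\Prob(T(U)\geq\tau)-\int_\Sigma\int_\tau^{\rho^*(\omega)}\rho^{d-1}\gamma(\rho\omega)\,d\rho\,d\omega,
\]
and the two estimates give the result.
\end{proof}

The second lemma provides equalizing transfers of bounded size that are arbitrarily steep near the top rank.

\begin{lemma}\label{lem:margin}
For each~$n\geq1$, there is~$g_n\in\Hs$, a function of~$s$, such that~$B_jg_n\leq4$ and~$Y_jg_n\geq\cut{nT}$ for all~$j$.
\end{lemma}

\begin{proof}
Take~$g_n=4(s-\psi_\lambda)$ with~$\lambda=2n/(1-\sigma(1/d))$. Then
\[
B_jg_n=4\Big(1-\prod_if_\lambda(r_i)/r_i\Big)\in[0,4],
\]
and~$Y_jg_n\geq B_jg_n$. Let~$x=\min_ir_i$. The product is at most~$f_\lambda(x)/x=\E e^{-\lambda(1-x)W}$, where~$W$ has density proportional to~$e^{\lambda w}$ on~$[0,1]$. Since~$\Prob(W\geq1/2)\geq1/2$,
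\[
B_jg_n\geq2\big(1-e^{-\lambda(1-x)/2}\big)\geq\cut{\lambda(1-x)/2}.
\]
Finally, $1-x\geq1-\sigma(T/d)\geq(1-\sigma(1/d))\cut T$, because~$1-\sigma$ is increasing, concave and zero at~$0$.
\end{proof}

The third lemma provides oscillating transfers. On the level sets of~$\Lambda$, they have small means but large deviations.

\begin{lemma}\label{lem:osc}
Let~$J\subset(0,\infty)$ be compact, and let~$A,\delta>0$.
\begin{enumerate}
\item[$(i)$] There is~$k_0\in\Hs$, a function of~$s$, such that~$Z=Y_1k_0=\cdots=Y_dk_0$ satisfies~$|\E_\tau Z|\leq\delta\cut\tau$ for all~$\tau>0$, and~$\E_\tau|Z|\geq A$ for~$\tau\in J$.
\item[$(ii)$] There is~$k\in\Hs$, affine on each level set of~$s$, such that~$|\E_\tau Y_jk|\leq\delta\cut\tau$ for all~$j$ and~$\tau>0$, and~$\E_\tau|Y_ik-Y_jk|\geq A$ for~$i\neq j$ and~$\tau\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let~$K$ be smooth on~$\R$ with compact support in~$(d-1,d)$. Then~$K\circ s$ vanishes near the lower faces of~$I$, and~$K^{(d)}\circ s=\partial_1\cdots\partial_d(K\circ s)$. Hence
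\begin{equation}\label{eq:K}
\int_{[0,r]}K^{(d)}(s(u))\,du=K(s(r)).
\end{equation}
So~$k_0=K^{(d-1)}\circ s$ belongs to~$\Hs$, and~$Z=K(s)/\Lambda$. It remains to choose~$K$.

The level set~$\{T=\tau\}$ contains the point~$(\sigma(\tau),1,\ldots,1)$, at which~$s=d-1+\sigma(\tau)$. Choose a smooth~$\chi\geq0$ with compact support in~$(d-1,d)$ that is positive at these values for all~$\tau\in J$. Then~$\E_\tau[\chi(s)/\Lambda]$ is positive and continuous on~$J$. Rescale~$\chi$ so that it is at least~$4A$ there. On the support of~$\chi\circ s$, the function~$T$ stays in a compact set~$J'\subset(0,\infty)$.

We use van der Corput's lemma \citep[chapter~VIII, section~1.2]{S93}: if~$\varphi$ is real and smooth with~$\varphi''\geq c>0$ on an interval, then the integral of~$Fe^{\mathrm iN\varphi}$ over that interval is at most~$C(cN)^{-1/2}(\sup|F|+\int|F'|)$ in modulus, for an absolute constant~$C$. Cut~$\Sigma$ into segments parallel to~$(1,-1,0,\ldots,0)$. Along them, the phase~$s=\sum_i\sigma(\tau\omega_i)$ has second derivative~$\tau^2(\sigma''(\tau\omega_1)+\sigma''(\tau\omega_2))$. This is bounded away from zero for~$\tau\in J'$, and the amplitudes are uniformly bounded in~$C^1$. Therefore
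\[
\E_\tau\big[\chi(s)e^{\mathrm iNs}/\Lambda\big]=O(N^{-1/2})
\]
uniformly in~$\tau\in J'$, and this expectation is zero for~$\tau\notin J'$. Take~$K(x)=\chi(x)\sin(Nx)$ with~$N$ large. The bound on~$\E_\tau Z$ follows. So does the bound on~$\E_\tau|Z|$, because~$|\sin(Ns)|\geq(1-\cos(2Ns))/2$.

$(ii)$ Take~$K$ as in~$(i)$, with~$\delta/d$ in place of~$\delta$. Let~$\beta_j=j-(d+1)/2$, so that~$\sum_j\beta_j=0$, and put~$k(u)=(\beta^\top u)K^{(d)}(s(u))$. By~(\ref{eq:K}),
\[
\Lmap_jk=\beta_jK(s)+\sum_i\beta_iF_i,\qquad F_i(r)=\int_{[0,r]}u_iK^{(d+1)}(s(u))\,du.
\]
By symmetry in the coordinates, neither~$F_i(\one)$ nor~$\E_\tau F_i$ depends on~$i$. Hence~$k\in\Hs$ and~$\E_\tau Y_jk=\beta_j\E_\tau Z$. Moreover, $Y_ik-Y_jk=(i-j)Z$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[Proof of proposition~\ref{prop:main}]
By lemma~\ref{lem:B}, the right side of~(\ref{eq:main}) is finite. It is affine in the potential. It is compatible with the Lorenz order, since inequalities between Bonferroni maps extend from~$(0,1]^d$ to~$D_j$ by continuity. For the converse, let~$\ell$ be as in section~\ref{app:linear}.

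\emph{Step 1: a finite bound.} Let~$\K_0$ be the set of~$\psi\in\K$ with~$B_j\psi\leq1$ for all~$j$. It is closed under countable convex combinations, and it contains the potentials of the allocations~$X^p$. We claim that
\[
M=\sup_{\psi\in\K_0}\ell(s-\psi)<\infty.
\]
If not, choose~$\psi_n\in\K_0$ with~$\ell(s-\psi_n)\geq4^n$, and let~$\psi=\sum_{n\geq1}2^{-n}\psi_n$. Then~$B_j(s-\psi)\geq2^{-n}B_j(s-\psi_n)$ for all~$j$ and~$n$. So~$\ell(s-\psi)\geq2^n$ for all~$n$, which is impossible.

\emph{Step 2: domination.} We show that, for~$h\in\mathcal E$,
\begin{equation}\label{eq:dom}
B_jh\leq1\text{ for all }j\quad\Longrightarrow\quad\ell(h)\leq M.
\end{equation}
Each~$B_jh$ is continuous and vanishes at~$\one$, and~$x_p\to d$ as~$p\to1$. For each~$n\geq1$, we can thus choose~$p_n<1$ such that~$B_jh(r)\leq2^{-n}$ for all~$j$ whenever~$s(r)>x_{p_n}$. Let~$\psi=\sum_{n\geq1}2^{-n}\psi_{X^{p_n}}\in\K_0$.

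Take~$r\in(0,1]^d$. If~$2^{-n}<B_jh(r)\leq2^{1-n}$, then~$s(r)\leq x_{p_i}$ for all~$i\geq n$. By example~\ref{ex:two},
\[
1-B_j\psi(r)\geq\sum_{i\geq n}2^{-i}=2^{1-n}\geq B_jh(r).
\]
If~$B_jh(r)\leq0$, then~$1-B_j\psi(r)\geq B_jh(r)$ as well. Hence~$B_jh\leq B_j(s-\psi)$ for all~$j$, and~$\ell(h)\leq\ell(s-\psi)\leq M$.

\emph{Step 3: representation.} Apply lemma~\ref{lem:HB} with~$D$ the disjoint union of the~$D_j$. It gives positive linear functionals~$P_j$ on~$C_b(D_j)$ with~$\ell(h)=\sum_jP_j(B_jh)$. The space~$D_j$ is locally compact. A function on it has compact support exactly when it vanishes on some set~$\{r_j<\epsilon\}$. By the Riesz theorem, $P_j$ is given on such functions by a measure~$\mu_j\geq0$, of mass at most~$P_j(1)$. Put~$R_j(F)=P_j(F)-\int F\,d\mu_j$. If~$F\geq0$ and~$\chi_n\uparrow1$ are compactly supported cutoffs, then
\[
P_j(F)\geq P_j(\chi_nF)=\int\chi_nF\,d\mu_j\longrightarrow\int F\,d\mu_j.
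\]
So~$R_j$ is positive, hence Rawlsian. Since~$S(\psi)=S(s)+\ell(\psi-s)$, we obtain~(\ref{eq:main}).

\emph{Step 4: continuity.} Lemma~\ref{lem:B} and dominated convergence show that~$(c)$ implies~$(a)$. Clearly~$(a)$ implies~$(b)$. By example~\ref{ex:two}, component~$j$ of the Bonferroni map of~$X^{j,p}$ vanishes on~$\{r_j<p\}$ and tends boundedly to~$1$ on~$D_j$. Hence~$S(X^{j,p})\to S(\one)-R_j(1)$. Thus~$(b)$ gives~$R_j(1)=0$, and then~$R_j=0$ by positivity.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:weights}]
$(i)$ Each component of~$Q_{X^p}-\one$ has~$L^1$ norm~$2p$. So~$S_\phi(\one)-S_\phi(X^p)=O(p)$ for every bounded~$\phi$, and in particular for~$\phi_m$.

Conversely, write~$S$ as in~(\ref{eq:main}). For~$\epsilon\in(0,1)$, let~$p=\epsilon^d/d!$, so that~$x_p=\epsilon$. The probability~$\Prob(r^\top U\leq\epsilon)$ is nonincreasing in~$r$, and it equals~$p/\pi(r)$ when~$r\geq\epsilon\one$. Therefore
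\[
\frac{1-B_{X^p,j}(r)}p=\frac{\Prob(r^\top U\leq\epsilon)/p-1}{1-p}\geq\frac1{\pi(r\vee\epsilon\one)}-1.
\]
The right side is at least~$1/\epsilon-1$ on~$\{r_j<\epsilon\}$. It follows that
\[
\frac{S(\one)-S(X^p)}p\geq\sum_j\int_{D_j}\Big(\frac1{\pi(r\vee\epsilon\one)}-1\Big)d\mu_j(r)+\Big(\frac1\epsilon-1\Big)\sum_jR_j(1).
\]
If the left side stays bounded as~$\epsilon\to0$, then all~$R_j$ vanish, and~$\int d\mu_j/\pi<\infty$ by monotone convergence. So~$\mu_j$ does not charge the lower faces, the measures~$dm_j=d\mu_j/\pi$ are finite, and~$S=c+S_{\phi_m}$.

$(ii)$ If~$S_\phi$ is compatible, then~$S_\phi-S_{\phi_m}$ is constant for some finite~$m$, by~$(i)$. So~$\int(\phi-\phi_m)^\top\nabla h=0$ for all~$h\in\Hs$. For~$h\in C^\infty(I)$, apply this to~$h-h(0)-u^\top\int\nabla h$. This gives the decomposition, with~$b=\int(\phi-\phi_m)$. Conversely, $\K\subset W^{1,1}(\Omega)$, in which~$C^\infty(I)$ is dense. So the decomposition gives~$S_\phi=S_{\phi_m}+b^\top\one$.
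\end{proof}

\begin{proof}[Proof of example~\ref{ex:face}]
Suppose that~$S=c+S_\phi$ with~$\phi\geq0$. Evaluation at the identical allocation shows that~$\phi$ is integrable. For~$h\in\Hs$, we have~$\ell(h)=h(1,0,\ldots,0)-h(0)$. As in the previous proof, there is then~$b\in\R^d$ such that
\[
h(1,0,\ldots,0)-h(0)=\int_I(\phi-b)^\top\nabla h\qquad\text{for all }h\in C^\infty(I).
\]
Take~$h=u_1^n(1-u_2)^N$ with~$n,N\geq1$. Since~$\phi_2\,\partial_2h\leq0$,
\[
1\leq\int_I(\phi_1-b_1)\,nu_1^{n-1}(1-u_2)^N\,du+\frac{b_2}{n+1}.
\]
Letting~$N\to\infty$ and then~$n\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:sd}]
Fix~$\theta>0$. Take~$g_1$ from lemma~\ref{lem:margin}. Take~$k_0$ from lemma~\ref{lem:osc}, with~$J=\{1\}$, $\delta=1/2$ and~$A=1+2\sup Y_1g_1$. Let~$h=g_1+k_0$, a function of~$s$. Then~$\E_\tau Y_1h\geq\cut\tau/2$ for all~$\tau>0$. On the other hand, $\E_1Z^-\geq(A-1/2)/2>\sup Y_1g_1$, so~$Y_1h<0$ at some point of~$\Omega$.

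By~(\ref{eq:adm}), for small~$\eta>0$ there are allocations~$X$ and~$X'$ with potentials~$\psi_\theta+\eta h$ and~$\psi_\theta$. The relation~$X\succcurlyeq_\Lmap X'$ fails at the point just found. Lemma~\ref{lem:exp} with~$b=0$ shows that~$\Lmap_{X,1}(U)$ stochastically dominates~$\Lambda(U)=\Lmap_{X',1}(U)$ when~$\eta$ is small. Each of the two Lorenz maps has equal components, so the same holds for the vectors.
\end{proof}

The next lemma is the main step toward proposition~\ref{prop:weak}. A functional that satisfies CA and is compatible with the weak Lorenz order is compatible with the Lorenz order. So~(\ref{eq:dom}) applies to it, and the functions of lemma~\ref{lem:margin} satisfy
\begin{equation}\label{eq:cost}
\ell(g_n)\leq4M\qquad\text{for all }n.
\end{equation}

\begin{lemma}\label{lem:key}
Let~$d\geq2$ and~$\theta>0$. Let~$S$ satisfy CA and be compatible with the weak Lorenz order. If~$h\in\Hs$ and~$\E_\tau Y_jh\geq0$ for all~$j$ and all~$\tau>0$, then~$\ell(h)\geq0$.
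\end{lemma}

\begin{proof}
Let~$q\in\Hs$ be a multiple of~$\sum_i(u_i^2-u_i)$, so large that~$\nabla^2q$ and~$\nabla^2(q+h)$ are positive definite on~$I$. Choose~$C$ with~$|Y_jq|\leq C\cut T$ for all~$j$, and let
\[
\Delta(\tau)=\E_\tau\max_j|Y_jq-\E_\tau Y_jq|.
\]
Then~$\Delta(\tau)\leq2C\cut\tau$. Also~$\Delta(\tau)\leq2\,\E_\tau\max_j|Y_jq-Y_jq(0)|$, which tends to~$0$ as~$\tau\to\infty$. Fix~$\delta>0$ and an integer~$n\geq2C/\delta$. There is then a compact interval~$J\subset(0,\infty)$ such that
\begin{equation}\label{eq:Delta}
\Delta(\tau)\leq\delta\cut{n\tau}\qquad\text{for }\tau\notin J.
\end{equation}

Put~$g=q+h+3\delta g_n$ and~$C'=\max_j\sup|Y_jg|$. Take~$k$ from lemma~\ref{lem:osc}, with these~$J$ and~$\delta$, and with~$A=6C+2C'+4\delta$. Let~$\tilde g$ be either~$g+k$ or~$g-k$. By the hypothesis on~$h$ and lemmas~\ref{lem:margin} and~\ref{lem:osc},
\begin{equation}\label{eq:means}
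\E_\tau Y_j\tilde g\geq\E_\tau Y_jq+2\delta\cut{n\tau}\qquad\text{for all }j\text{ and }\tau>0.
\end{equation}
We claim that, for all~$\tau>0$ and all~$b$ with~$\min_jb_j=0$,
\begin{equation}\label{eq:claim}
\E_\tau\max_j(Y_j\tilde g-b_j)\geq\E_\tau\max_j(Y_jq-b_j)+\delta\cut\tau.
\end{equation}
Relabel the components so that~$0=b_1\leq b_2\leq\cdots\leq b_d$. There are three cases.
\begin{enumerate}
\item Let~$\tau\notin J$. By~(\ref{eq:means}), the left side is at least~$\max_j(\E_\tau Y_jq-b_j)+2\delta\cut{n\tau}$. The expectation on the right is at most~$\max_j(\E_\tau Y_jq-b_j)+\Delta(\tau)$. The claim follows from~(\ref{eq:Delta}).
\item Let~$b_2\geq2C$. Then the maximum on the right equals~$Y_1q$ everywhere, and the claim follows from~(\ref{eq:means}) with~$j=1$.
\item Let~$\tau\in J$ and~$b_2<2C$. Keep only~$j=1,2$ on the left, and use~$\max\{x,y\}=(x+y+|x-y|)/2$ for the terms coming from~$\pm k$. The left side is at least~$A/2-\delta-C'-2C=C+\delta$. The right side is at most~$C+\delta$.
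\end{enumerate}

The Hessian forms of~$g_n$ and~$k$ vanish on~$\one^\perp$. So both~$q$ and~$\tilde g$ satisfy~(\ref{eq:adm}). For small~$\eta>0$, let~$X$ and~$X'$ be the allocations with potentials~$\psi_\theta+\eta\tilde g$ and~$\psi_\theta+\eta q$. Every~$z\in(0,1]^d$ other than~$\one$ can be written~$z_j=e^{-\tau+\eta b_j}$, with~$\tau>0$ and~$\min_jb_j=0$. For~$\eta$ small enough, lemma~\ref{lem:exp} and~(\ref{eq:claim}) give~$l_X(z)\leq l_{X'}(z)$ for all such~$z$ at once. Both functions equal~$1$ at~$\one$. Both vanish when some~$z_j=0$, since the Lorenz maps are positive on~$\Omega$.

Thus~$X\succcurlyeq_lX'$, and~$\ell(g\pm k)\geq\ell(q)$ for both signs. Averaging gives~$\ell(g)\geq\ell(q)$. By~(\ref{eq:cost}),
\[
\ell(h)\geq-3\delta\,\ell(g_n)\geq-12M\delta.
\]
Since~$\delta>0$ is arbitrary, $\ell(h)\geq0$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:weak}]
Suppose~$l_X\leq l_{X'}$. Setting~$z_i=1$ for~$i\neq j$ shows that~$\Lmap_{X,j}(U)$ stochastically dominates~$\Lmap_{X',j}(U)$, so its mean is at least as large. Hence~(\ref{eq:weak}) is compatible with the weak Lorenz order. We prove the converse in four steps.

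\emph{Step 1: a representation for each~$\theta$.} Fix~$\theta>0$. For~$h\in\Hs$, the functions~$\tau\mapsto\E_\tau Y_jh$ are continuous on~$[0,\infty]$ and bounded by a multiple of~$\tau$. If they are all at most~$1$, then~$\E_\tau Y_jh\leq\cut{n\tau}\leq\E_\tau Y_jg_n$ for large~$n$. In that case~$\ell(h)\leq4M$, by lemma~\ref{lem:key} and~(\ref{eq:cost}). Lemma~\ref{lem:HB} and the Riesz theorem now give finite measures~$\lambda_j\geq0$ on~$[0,\infty]$ with
\[
\ell(h)=\sum_j\int_{[0,\infty]}\E_\tau Y_jh\,d\lambda_j(\tau),\qquad h\in\Hs.
\]
The point~$\tau=0$ contributes nothing. The point~$\tau=\infty$ contributes a nonnegative multiple of~$\partial_jh(0)$. Define Radon measures~$w_j$ on~$(0,\infty)$ and~$\nu_j^\theta$ on~$\Omega$ by
\[
dw_j(\tau)=\frac{e^\tau}{\kappa(\tau)}\,d\lambda_j(\tau),\qquad\int_\Omega F\,d\nu_j^\theta=\int_{(0,\infty)}\kappa(\tau)\,\E_\tau F\,dw_j(\tau).
\]
Then, with constants~$c_j^\theta\geq0$,
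\begin{equation}\label{eq:rep}
\ell(h)=\sum_j\int_\Omega\Lmap_jh\,d\nu_j^\theta+\sum_jc_j^\theta\,\partial_jh(0),\qquad h\in\Hs.
\end{equation}
As a distribution, $\nu_j^\theta$ is the composition~$w_j(T)$ of~$w_j$ with the smooth submersion~$T$. The chain rule holds for such compositions \citep[section~6.1]{H90}.

For~$H\in C_c^\infty(\Omega)$, the function~$h=\partial_1\cdots\partial_dH$ is in~$\Hs$, and~$\Lmap_jh=\partial_jH$. So~(\ref{eq:rep}) shows that the distribution
\[
V=\sum_j\partial_j\nu_j^\theta
\]
on~$\Omega$ does not depend on~$\theta$.

\emph{Step 2: the limit~$\theta\to\infty$.} The function~$h_0=s(d-s)$ is in~$\Hs$, with~$\Lmap_jh_0=\pi\cdot(d-s)$ and~$\partial_jh_0(0)=d$. By~(\ref{eq:rep}),
\[
\sum_j\int_\Omega\pi(r)(d-s(r))\,d\nu_j^\theta(r)\leq\ell(h_0).
\]
The measures~$\nu_j^\theta$ are therefore bounded on compact subsets of~$\Omega$, uniformly in~$\theta$. Along a sequence~$\theta\to\infty$, they converge vaguely to measures~$\nu_j^\infty$, and~$V=\sum_j\partial_j\nu_j^\infty$.

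Since~$\partial_iT=-\theta/(1-e^{-\theta r_i})$, the distribution~$(1-e^{-\theta r_i})\,\partial_i\nu_j^\theta=-\theta\,w_j'(T)$ does not depend on~$i$. As~$\theta\to\infty$, the function~$e^{-\theta r_i}$ and its derivative tend to~$0$ locally uniformly in~$\Omega$. So~$\partial_i\nu_j^\infty$ does not depend on~$i$, and
\begin{equation}\label{eq:V}
\partial_1V=\cdots=\partial_dV.
\end{equation}

\emph{Step 3: the case~$\theta=1$.} Let~$v_j=w_j'$, a distribution on~$(0,\infty)$, and let
\[
\xi_i=\frac1{e^{r_i}-1}=\frac{e^{t_i}}{e-1}.
\]
Then~$\partial_iT=-(1+\xi_i)$ and~$\partial_i\xi_i=-\xi_i-\xi_i^2$, and~$V=-\sum_j(1+\xi_j)v_j(T)$. For~$i\neq i'$, equation~(\ref{eq:V}) reads
\begin{equation}\label{eq:poly}
(\xi_i-\xi_{i'})\sum_j(1+\xi_j)\,v_j'(T)+(\xi_i+\xi_i^2)\,v_i(T)-(\xi_{i'}+\xi_{i'}^2)\,v_{i'}(T)=0.
\end{equation}
The left side is a sum of monomials~$\xi^\alpha$ of degree~$1$ or~$2$, with coefficients that are distributions in~$T$. We check that each coefficient vanishes.

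Write~$t=\tau\one/d+y$ with~$y\in\one^\perp$. For any~$\tau_0>0$, the pair~$(\tau,y)$ is a coordinate system on a product neighborhood of~$(\tau_0,0)$, in which~$T=\tau$. There, $\xi^\alpha$ is a positive smooth function of~$\tau$ times~$e^{\alpha^\top y}$. Two distinct multi-indices of degree~$1$ or~$2$ cannot differ by a multiple of~$\one$, because their degrees would then differ by at least~$d\geq2$. They therefore define distinct exponentials on~$\one^\perp$, and these are linearly independent on every open set. Testing~(\ref{eq:poly}) against products of a function of~$\tau$ and a function of~$y$ shows that every coefficient is zero.

The coefficients of~$\xi_i^2$, $\xi_i\xi_{i'}$ and~$\xi_i$ give, respectively,
\[
v_i'+v_i=0,\qquad v_{i'}'-v_i'=0,\qquad\sum_jv_j'+v_i=0.
\]
By the first two equations, all~$v_j$ equal one distribution~$v$, with~$v'=-v$. The third gives~$(1-d)v=0$, so~$v=0$. Hence~$w_j$ is a constant~$a_j\geq0$, and~$\nu_j^1$ is~$a_j$ times Lebesgue measure.

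\emph{Step 4: conclusion.} Let~$\tilde S(\psi)=S(\psi)-\sum_ja_j\int_I\Lmap_j\psi$, which is continuous. If~$\psi\in\K$ is smooth on~$I$, then~$\psi-s\in\Hs$. So~(\ref{eq:rep}) gives a constant~$c$ such that
\[
\tilde S(\psi)=c+\sum_jc_j^1\,\partial_j\psi(0)\qquad\text{for all }\psi\in\K\cap C^\infty(I).
\]
The vector quantiles with components~$\frac{n+1}n(1-(1-u_j)^n)$ are smooth, vanish at~$0$ and converge to~$\one$ in~$L^1$. Continuity gives~$\sum_jc_j^1=0$, so all~$c_j^1$ vanish. Thus~$\tilde S=c$ on smooth potentials, and it suffices to show that these are dense.

Let~$\psi\in\K$, and let~$W$ have a smooth density with compact support in~$\Omega$. The function~$\psi^\epsilon(u)=\E\,\psi((1-\epsilon)u+\epsilon W)$ is smooth on~$I$, convex and nondecreasing. For~$\epsilon\leq1/2$, these averaging operators are uniformly bounded on~$L^1(\Omega)$, and they tend to the identity on~$C(I)$. So~$\nabla\psi^\epsilon\to\nabla\psi$ in~$L^1$ as~$\epsilon\to0$. Let~$\lambda=1/\max_j\int\partial_j\psi^\epsilon$, which tends to~$1$. The function
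\[
\lambda\big(\psi^\epsilon(u)-\psi^\epsilon(0)\big)+u^\top\Big(\one-\lambda\int_I\nabla\psi^\epsilon\Big)
\]
belongs to~$\K\cap C^\infty(I)$, and its gradient tends to~$\nabla\psi$ in~$L^1$. Hence~$\tilde S=c$ on~$\K$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:gini}]
Suppose that~$S$ has the three properties. By section~\ref{sec:sef} and proposition~\ref{prop:weak}, it is a strictly increasing function of~$\sum_ja_j\int_I\Lmap_{X,j}$, with~$a_j\geq0$. At~$X^{j,p}$, this sum equals~$2^{-d}(\sum_ia_i-pa_j)$. Invariance under permutations forces the~$a_j$ to be equal. They are positive because~$S$ is not constant.

Conversely, $-G$ satisfies CA and is compatible with the weak Lorenz order. A permutation of the attributes permutes the arguments and the components of the Lorenz map, so it leaves~$G$ unchanged. The three properties are preserved by strictly increasing transformations.
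\end{proof}

\end{document}
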